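# Cyclic quasimonotonicity and the viscosity approximation method without the endpoint condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask whether the viscosity method for a compact-valued nonexpansive mapping $S$ converges for *some* choice of points in the values of $S$, once the endpoint condition $Sp=\{p\}$ is dropped. Let $g$ be a contraction of a real Hilbert space $H$. We prove that the implicit method has a convergent branch for every such $S$ on $H$ with a fixed point if and only if $I-g$ is cyclically quasimonotone. For affine $g$, this means that the linear part of $g$ is self-adjoint. We then prove a lower bound for the explicit method of Phuengrattana and Klanarong. Suppose that $g$ is affine with a non-self-adjoint linear part, and that the weights and the selection errors $\varepsilon_n\to0$ are prescribed. Then there is an $S$ on $H$, with fixed points, for which no sequence obeying the selection rule converges, even weakly. In finite dimensions this is sharp: with constant step sizes, every contraction admits a convergent sequence whose selection errors tend to zero.

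**Keywords** Viscosity approximation method · Nonexpansive multivalued mappings · Endpoint condition · Cyclic quasimonotonicity · Split generalized equilibrium problems

**Mathematics Subject Classification** 47H04 · 47H09 · 47H10 · 47J25

## 1 Introduction

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

For $D:C\to H_1$, the solution set of the *variational inequality problem* is
$$VI(C,D)=\{x\in C:\langle Dx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
For $F_1,\varphi_1:C\times C\to\mathbb R$, the *generalized equilibrium problem* asks for $x\in C$ with $F_1(x,y)+\varphi_1(x,y)\ge0$ for all $y\in C$. The *split* problem also requires $Ax$ to solve the corresponding problem for $F_2,\varphi_2$ on $Q$. We write $\Omega$ for the set of solutions of the split problem that lie in $VI(C,D)$.

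Moudafi's *viscosity approximation method* [15] replaces the constant anchor of the Browder and Halpern methods by a contraction $g$. For single-valued nonexpansive mappings this does not affect whether the method converges: Suzuki [21] showed that convergence for all constant anchors implies convergence for all contractions.

Phuengrattana and Klanarong [17] extended a Halpern-type method of Kazmi and Rizvi [10], allowing both a contraction $g$ and a compact-valued nonexpansive mapping $S$. With $T_r^{(F_i,\varphi_i)}$ denoting resolvents, their method is
$$
\begin{cases}
y_n=T_nx_n:=P_C(I-\lambda_nD)\,T_{r_n}^{(F_1,\varphi_1)}\big(I-\xi A^*(I-T_{r_n}^{(F_2,\varphi_2)})A\big)x_n,\\
x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nz_n,\qquad z_n\in Sy_n.
\end{cases}\tag{1.1}
$$
The points $z_n$ obey the *selection rule*
$$\|z_{n+1}-z_n\|\le\mathcal H(Sy_{n+1},Sy_n)+\varepsilon_n,\qquad \varepsilon_n\to0,\tag{1.2}$$
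where $\mathcal H$ is the Hausdorff metric. Their theorem asserts strong convergence to a point of $\Gamma=F(S)\cap\Omega$ under the *endpoint condition*: $Sp=\{p\}$ for every fixed point $p\in F(S)$.

If $C=Q=H_1=H_2=H$ and $D$ and the bifunctions vanish, then $y_n=x_n$ and (1.1) becomes
$$x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nz_n,\qquad z_n\in Sx_n.\tag{1.3}$$
The corresponding implicit method is
$$x_t\in tg(x_t)+(1-t)Sx_t,\qquad 0<t<1.\tag{1.4}$$
A *branch* of (1.4) is any choice of one solution $x_t$ for each $t$.

The endpoint condition goes back to the work of Pietramala [18] and of López Acedo and Xu [13] on (1.4) with a constant anchor. Jung [8] asked whether it can be omitted. Shahzad and Zegeye [19] gave a partial answer by assuming instead that the best approximation operator of $S$ is nonexpansive; see [9] for a viscosity version.

Without any substitute, one cannot expect every choice to converge. For $S\equiv[0,1]$, the points $z_n$ may oscillate slowly forever. The natural hope is that *some* choice converges. We test this hope and obtain three results.

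1. The method (1.4) has a convergent branch for every compact-valued nonexpansive $S$ on $H$ with a fixed point exactly when $I-g$ is cyclically quasimonotone (Theorem 3.1). Constant anchors have this property, but some arbitrarily small linear perturbations of them in the plane do not. So Suzuki's principle fails for branches of (1.4).
2. If $g$ is affine with a non-self-adjoint linear part, then for any prescribed weights and errors there is such an $S$ for which every sequence satisfying (1.2) and (1.3) diverges (Theorem 3.2).
3. If the errors may depend on the problem, then (1.1) admits a sequence converging to a point of $\Gamma$ in two cases (Theorem 3.3). The first is cyclic quasimonotonicity of $I-g$. The second is finite dimension with constant $r_n$ and $\lambda_n$.

Our counterexamples are defined on the whole space, and their values are not convex.

## 2 Preliminaries

Let $K(C)$ be the family of nonempty compact subsets of $C$. A mapping $S:C\to K(C)$ is *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y\in C$. Equivalently, for all $x,y\in C$ and $z\in Sx$ there is $z'\in Sy$ with $\|z-z'\|\le\|x-y\|$.

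For a contraction $g$ with constant $k\in(0,1)$, we put $V=I-g$ and $\mu=1-k$, and we denote the fixed point of $g$ by $o$. Then
$$\langle Vx-Vy,x-y\rangle\ge\mu\|x-y\|^2,\qquad\|Vx-Vy\|\le2\|x-y\|.\tag{2.1}$$
If $g$ is defined on $H$, then $V$ is a homeomorphism of $H$, and $VI(K,V)$ is a singleton for each nonempty closed convex set $K$.

**Definition 2.1** ([4]) Write $x\lhd y$ if $\langle Vx,y-x\rangle>0$. A *cycle* is a finite list with $p_1\lhd p_2\lhd\dots\lhd p_m\lhd p_1$. We call $V$ *cyclically quasimonotone* if it has no cycle.

This is a form of Houthakker's axiom of revealed preference [7]. It holds if $V$ is the gradient of a function $U$, because $U$ is then convex and $x\lhd y$ implies $U(x)<U(y)$. In particular, it holds if $g$ is constant or $\dim H\le1$.

**Lemma 2.2** ([16]) *Let $\Phi:C\to K(C)$ be a contraction with constant $\kappa<1$, and let $x\in C$. Then $\Phi$ has a fixed point within distance $\operatorname{dist}(x,\Phi x)/(1-\kappa)$ of $x$.*

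**Lemma 2.3** ([12]) *Let $S:C\to K(C)$ be nonexpansive. If $x_n\rightharpoonup q$ and $\operatorname{dist}(x_n,Sx_n)\to0$, then $q\in Sq$.*

**Lemma 2.4** ([20]) *Let $\{X_n\}$ and $\{Y_n\}$ be bounded sequences in a Banach space with $X_{n+1}=\beta_nX_n+(1-\beta_n)Y_n$, where $\beta_n\in[0,1]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|Y_{n+1}-Y_n\|-\|X_{n+1}-X_n\|)\le0$, then $\|Y_n-X_n\|\to0$.*

The next lemma translates a fact about pursuit games: a faster pursuer can force capture arbitrarily near the initial Apollonius disc. The idea of the proof comes from Dorothy et al. [5].

**Lemma 2.5** *Let $\Phi:H\to K(H)$ be a contraction with constant $\kappa\in(0,1)$, let $q\in\Phi p$, and let $\delta>0$. Then $\Phi$ has a fixed point $x$ with*
$$\|(1-\kappa^2)(x-p)-(q-p)\|\le\kappa\|q-p\|+\delta.$$

*Proof* On the graph of $\Phi$, which is closed, consider
$$\Psi(x,z)=\sqrt{\|y\|^2+\delta^2}+\kappa\|z-x\|,\qquad y=z-q-\kappa^2(x-p).$$
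Put $M=\Psi(p,q)=\delta+\kappa\|q-p\|$, and let $\epsilon>0$. Ekeland's principle [6] gives $(x,z)$ in the graph such that $\Psi(x,z)\le M$ and
$$\Psi(x',z')\ge\Psi(x,z)-\epsilon(\|x'-x\|+\|z'-z\|)$$
for all $(x',z')$ in the graph. It suffices to show that $z=x$ if $\epsilon$ is small.

Suppose $z\ne x$. Put $e=(z-x)/\|z-x\|$ and $u=y/\sqrt{\|y\|^2+\delta^2}$. The partial gradients of $\Psi$ are $-\kappa(\kappa u+e)$ and $u+\kappa e$, and
$$\|\kappa u+e\|^2-\|u+\kappa e\|^2=(1-\kappa^2)(1-\|u\|^2)\ge(1-\kappa^2)\delta^2/M^2.$$
Obtain $x'$ by moving $x$ a distance $h$ in the direction $\kappa u+e$. Choose $z'\in\Phi x'$ with $\|z'-z\|\le\kappa h$. Then $\Psi$ decreases by at least $h\kappa(1-\kappa^2)\delta^2/(4M^2)-o(h)$. This is impossible if $8M^2\epsilon<\kappa(1-\kappa^2)\delta^2$. □

**Lemma 2.6** *Let $g$ be a contraction of $H$ with $V$ cyclically quasimonotone. Let $\Gamma\subseteq H$ be nonempty and weakly sequentially closed. Then there is $p\in\Gamma$ such that*
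$$x_n\rightharpoonup q\in\Gamma\quad\text{and}\quad\limsup_n\langle Vx_n,x_n-p\rangle\le0\quad\text{imply}\quad x_n\to p.$$

*Proof* Translate so that $o=0$. If $0\in\Gamma$, then $p=0$ works by (2.1). Assume $0\notin\Gamma$, and let $\prec$ be the transitive closure of $\lhd$. We first find $p\in\Gamma$ with no $\prec$-predecessor in $\Gamma$.

If $\dim H=1$, then $x\lhd y$ implies $|x|<|y|$, and a point of least norm will do. Let $\dim H\ge2$. We have
$$\langle Vx,y-x\rangle\ge\langle x,y\rangle-\|x\|^2-k\|x\|(\|x\|+\|y\|).$$
Hence $x\lhd y$ whenever $\|y\|\ge4\|x\|/\mu>0$ and $\langle x,y\rangle\ge\frac{1+k}2\|x\|\|y\|$. Choose $N$ with $\cos(\pi/N)\ge\frac{1+k}2$. Turning in $N$ steps shows that $x\prec y$ whenever $\|y\|\ge(4/\mu)^N\|x\|>0$.

Fix $p_0\in\Gamma$. The set $\Gamma_0=\{q\in\Gamma:\|q\|\le(4/\mu)^N\|p_0\|\}$ is weakly compact, and each set $\{y:q\prec y\}$ is weakly open. We argue as in [2]. If these sets, for $q\in\Gamma_0$, covered $\Gamma_0$, then a finite subcover would produce a cycle. So some $p\in\Gamma_0$ has no predecessor in $\Gamma_0$. It has none in $\Gamma\setminus\Gamma_0$ either, since $p_0$ precedes every point of that set.

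Now suppose that the implication fails for this $p$. Passing to a subsequence, we may assume $\|x_n-p\|\ge\rho>0$. For $m_n=(x_n+p)/2$, (2.1) gives
$$\liminf\langle Vm_n,p-m_n\rangle\ge\mu\rho^2/4.$$
Hence, for a small fixed $\eta>0$, the points $m_n'=m_n+\eta Vx_n$ satisfy $m_n'\lhd p$ for large $n$. Next,
$$\liminf\langle Vx_n,m_n'-x_n\rangle\ge\eta\mu^2\|q\|^2>0.$$
Hence, for a small fixed $\epsilon>0$, the points $x_n'=x_n+\epsilon Vq$ satisfy $x_n'\lhd m_n'$ for large $n$. Finally, $\langle Vq,x_n'-q\rangle\to\epsilon\|Vq\|^2>0$. Thus $q\lhd x_n'\lhd m_n'\lhd p$ for large $n$, a contradiction. □

For a cycle $p_1,\dots,p_m$, with indices read modulo $m$, we write
$$\nu_i=Vp_i,\qquad f_i(x)=\langle\nu_i,x-p_i\rangle.\tag{2.2}$$

**Lemma 2.7** *Let $g$ be an affine contraction of $H$ whose linear part $B$ is not self-adjoint. Then $V$ has a cycle with the following properties.*

(i) *The vectors $\nu_i$ are pairwise linearly independent.*

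(ii) *If $\max_if_i(x)=0$, then the maximum is attained at just one index or at two consecutive indices.*

*Proof* The form $[u,v]=\langle u,(I-B)^{-1}v\rangle$ is positive definite and not symmetric. Choose a plane on which it is not symmetric. Take a basis $e_1,e_2$ of this plane that is orthonormal for the symmetric part of the form, ordered so that $\omega=[e_1,e_2]=-[e_2,e_1]>0$.

Take an odd $m\ge3$ with $\tan(\pi/m)<\omega$. Put $\phi=2\pi/m$ and
$$\nu_i=\cos(i\phi)e_1+\sin(i\phi)e_2,\qquad p_i=o+(I-B)^{-1}\nu_i.$$
Then $Vp_i=\nu_i$ and $f_i(x)=\langle\nu_i,x-o\rangle-1$. Hence $f_i(p_{i+1})=\cos\phi+\omega\sin\phi-1>0$, so we have a cycle. Property (i) holds because $m$ is odd. For fixed $x$, we can write $f_i(x)+1=R\cos(i\phi-\psi)$ with $R\ge0$ and $\psi$ independent of $i$. This gives (ii). □

For the method (1.1) we use the following hypotheses.

**Assumption 2.8**

(A1) Each $F_i+\varphi_i$ vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second.

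(A2) $D$ is $\tau$-inverse strongly monotone, $\lambda_n\in[a,b]\subset(0,2\tau)$, $\inf r_n>0$, $\xi>0$ and $\xi\|A\|^2<1$.

(A3) $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.

These follow from the hypotheses of [17, Theorem 3.1]. That theorem also has a coercivity hypothesis, which serves to produce the resolvents. We omit it, since (A1) already makes the resolvents single-valued, everywhere defined and firmly nonexpansive [3]. The data leading to (1.3) satisfy (A1), though not the coercivity hypothesis. Note that (A3) gives $\inf_n\gamma_n(1-\gamma_n)>0$.

**Lemma 2.9** *Assume* (A1), (A2) *and $\Omega\ne\emptyset$. Then every $T_n$ fixes the points of $\Omega$, and the following hold.*

(i) *There is $\vartheta>0$ such that, for all $n$ and all $x,y\in C$,*
$$\|T_nx-T_ny\|^2\le\|x-y\|^2-\vartheta\|(x-T_nx)-(y-T_ny)\|^2.$$

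(ii) *If $x_j\rightharpoonup q$ and $x_j-T_{n_j}x_j\to0$, then $q\in\Omega$.*

*Proof* We use standard facts from [1]. The three factors $I-\xi A^*(I-T_{r_n}^{(F_2,\varphi_2)})A$, $T_{r_n}^{(F_1,\varphi_1)}$ and $P_C(I-\lambda_nD)$ fix the points of $\Omega$. They are averaged with constants independent of $n$. So they satisfy an inequality of the form (i), and so does their composition.

For (ii), apply the three inequalities with $y\in\Omega$. They show that the displacement of each factor tends to $0$. Since
$$\|(I-T_r^{(F_2,\varphi_2)})Ax\|^2\le\langle A^*(I-T_r^{(F_2,\varphi_2)})Ax,x-y\rangle,$$
the displacement of the second resolvent at $Ax_j$ also tends to $0$. The displacement norms of the resolvents and of $P_C(I-\lambda D)$ are nondecreasing in $r$ and $\lambda$. We may therefore replace the parameters by $\inf r_n$ and $a$. Browder's demiclosedness principle now gives $q\in\Omega$. □

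## 3 Main results

We begin with the implicit method, for which the answer is exact.

**Theorem 3.1** *For a contraction $g:H\to H$, the following are equivalent.*

(a) *$I-g$ is cyclically quasimonotone.*

(b) *For every nonexpansive $S:H\to K(H)$ with $F(S)\ne\emptyset$, some branch of* (1.4) *converges strongly to a fixed point of $S$ as $t\to0$.*

(c) *For every such $S$, some branch of* (1.4) *converges weakly as $t\to0$.*

*Proof* Clearly (b) implies (c). Step 1 proves that (a) implies (b). Steps 2–4 disprove (c) when there is a cycle. The idea is to cover one nonconvex set by convex sets in several ways. We then build a mapping that imitates the projections onto different covers at different scales.

**Step 1.** *Condition* (a) *implies* (b).

By Lemma 2.3, we may apply Lemma 2.6 to $F(S)$. Let $p$ be the resulting point, and put $u=p-\frac12Vp$. For $t\in(0,1)$, let $s=t/(1-t)$ and $\sigma=2s/(1+2s)$.

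Apply Lemma 2.5 to $\Phi=\sigma u+(1-\sigma)S$, with $q=p+\sigma(u-p)$ and $\delta=\sigma^2$. We obtain $y_t$ and $z_t\in Sy_t$ such that
$$z_t-y_t=s\big(Vp+2(y_t-p)\big),\qquad\big\|(2-\sigma)(y_t-p)+\tfrac12Vp\big\|\le\tfrac12\|Vp\|+\sigma.$$
So $\{y_t\}$ is bounded, and by Lemma 2.3 its weak sequential cluster points as $t\to0$ lie in $F(S)$. Squaring the inequality and using (2.1), we get
$$\langle Vy_t,y_t-p\rangle\le\langle Vp,y_t-p\rangle+2\|y_t-p\|^2\le o(1).$$
By Lemma 2.6, $y_t\to p$.

The mapping $tg+(1-t)S$ is a contraction with constant $1-\mu t$, and
$$\|tg(y_t)+(1-t)z_t-y_t\|=t\|Vp+2(y_t-p)-Vy_t\|\le4t\|y_t-p\|.$$
Lemma 2.2 gives a solution $x_t$ of (1.4) with $\|x_t-y_t\|\le4\|y_t-p\|/\mu$. Hence $x_t\to p$.

**Step 2.** *A cycle yields a set $W$ with $m+1$ convex covers.*

Let $p_1,\dots,p_m$ be a cycle, with the notation (2.2). Then $\dim H\ge2$. The cycles form an open subset of $H^m$, and $V$ is a homeomorphism. So we may assume that the $\nu_i$ are pairwise linearly independent. Put
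$$E=\operatorname{span}\{\nu_1,\dots,\nu_m\},\qquad L_i=\{x:f_i(x)\ge0\},\qquad W=L_1\cup\dots\cup L_m.$$
Then $VI(L_i,V)=\{p_i\}$ and $f_{i-1}(p_i)>0$. Moreover, $f_i(o)\le-\mu\|p_i-o\|^2<0$ for each $i$. Therefore
$$Vp\ne0\quad\text{for all }p\in W.\tag{3.1}$$
Let $Z$ be the union of the sets $VI(K,V)$, where $K$ runs over the nonempty intersections of one or more of the $L_i$. The set $Z$ is finite.

For $\eta>0$ and $i\ne l$, define the nonempty polyhedron
$$L_{il}=\{x:f_i(x)\ge0,\ f_i(x)\ge\eta f_l(x)\}.$$
Consider the families
$$\mathcal C_0=\{L_1,\dots,L_m\},\qquad\mathcal C_l=\{L_l\}\cup\{L_{il}:i\ne l\}\quad(1\le l\le m).$$
Each family has union $W$, because $L_i\setminus L_{il}\subseteq L_l$. If $K$ belongs to one of them and $x\in H$, then $P_Kx-x$ lies in the closed cone
$$\Lambda=\bigcup_{i\ne l}\{s\nu_i+s'(\nu_i-\eta\nu_l):s,s'\ge0\}\subseteq E.$$

Fix $\eta$ so small that two conditions hold. The first is $\Lambda\cap(-\Lambda)=\{0\}$, which can be arranged by pairwise independence. By compactness, there is then $c\in(0,1]$ with
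$$\|v+v'\|\ge c\max\{\|v\|,\|v'\|\}\qquad(v,v'\in\Lambda).\tag{3.2}$$
The second is that $f_i(p)>\eta f_l(p)$ for all $l$, whenever $p\in Z$ and $f_i(p)>0$. It gives, for $1\le l\le m$,
$$p\in Z,\quad f_l(p)>0,\quad p\in K\in\mathcal C_l\quad\Longrightarrow\quad p\in\operatorname{int}K.\tag{3.3}$$
Extend the families periodically by $\mathcal C_{j+m+1}=\mathcal C_j$.

**Step 3.** *Let $\rho_1,\rho_2,\dots$ be positive numbers with $\rho_{j+1}\le c\rho_j/(4j)$. There is a nonexpansive $S:H\to K(H)$ with $F(S)=W$, $Sx\subseteq x+E$, and the following property.*

(P) *If $j\ge1$, $z\in Sx$ and $\|z-x\|<c\rho_j/2$, then there are $K\in\mathcal C_j$ and $\theta\in[0,1]$ such that*
$$\operatorname{dist}(x,K)\le\rho_j,\qquad\|z-x-\theta(P_Kx-x)\|\le\rho_{j+1}.$$

Put $\rho_0=\infty$. For $j\ge0$, let
$$R_j=\Big\{\sum_{i>j}v_i:\ v_i\in\Lambda,\ \|v_i\|=\rho_i-\rho_{i+1}\Big\}.$$
This set is nonempty and compact, and its elements have norm at most $\rho_{j+1}$.

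For $K\in\mathcal C_j$, let $P_{j,K}$ be the projection onto $\{y:\operatorname{dist}(y,K)\le\rho_{j+1}\}$. The vector $P_{j,K}x-x$ equals $\theta(P_Kx-x)$ for some $\theta\in[0,1]$, and its norm is $(\operatorname{dist}(x,K)-\rho_{j+1})^+$. Define
$$S_jx=\bigcup\big\{P_{j,K}x+R_j:\ K\in\mathcal C_j,\ \operatorname{dist}(x,K)\le\rho_j\big\},\qquad Sx=\overline{\bigcup_{j\ge0}S_jx}.$$
Each $S_jx$ is compact, and it is nonempty exactly when $\operatorname{dist}(x,W)\le\rho_j$.

Let $z\in S_jx$. Applying (3.2) to $P_{j,K}x-x$ and $v_{j+1}$ gives $\|z-x\|\ge c(\rho_{j+1}-\rho_{j+2})-\rho_{j+2}$. Hence
$$c\rho_{j+1}/2\le\|z-x\|\le\rho_j\qquad(z\in S_jx).\tag{3.4}$$
It follows that $Sx$ is nonempty and compact. The closure adds the point $x$ if $x\in W$, and adds nothing otherwise. Thus $F(S)=W$.

In the situation of (P), (3.4) rules out $z\in S_ix$ with $i<j$. If $z\in S_jx$, the conclusion holds by definition. In the remaining cases, both $\|z-x\|$ and $\operatorname{dist}(x,W)$ are at most $\rho_{j+1}$, and we take $\theta=0$. This proves (P).

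For nonexpansiveness, we prove the following by induction on $j$: for all $x,y\in H$ and $z\in S_jx$, there is $z'\in Sy$ with $\|z-z'\|\le\|x-y\|$. Write $z=P_{j,K}x+v$, where $v\in R_j$ and $\operatorname{dist}(x,K)\le\rho_j$. If $\operatorname{dist}(y,K)\le\rho_j$, take $z'=P_{j,K}y+v$. This covers the case $j=0$.

Otherwise, choose $x'\in[x,y]$ with $\operatorname{dist}(x',K)=\rho_j$, and put $z''=P_{j,K}x'+v$. Then $\|z-z''\|\le\|x-x'\|$ and $z''-x'\in R_{j-1}$. Since $\mathcal C_{j-1}$ also covers $W$, some $K'\in\mathcal C_{j-1}$ has $\operatorname{dist}(x',K')\le\rho_j$. Thus $P_{j-1,K'}x'=x'$, and so $z''\in S_{j-1}x'$. By induction there is $z'\in Sy$ with $\|z''-z'\|\le\|x'-y\|$. Adding the two estimates completes the induction. The property passes to closures, so $S$ is nonexpansive.

**Step 4.** *For this $S$, no branch of* (1.4) *converges weakly.*

Suppose $x_t\rightharpoonup p$. Put $s_j=\sqrt{\rho_j\rho_{j+1}}$, and let $x^j$ be the point of the branch with $t/(1-t)=s_j$. Then
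$$x^j+s_jVx^j\in Sx^j.$$
The vectors $Vx^j$ form a bounded subset of $E$. Since $V^{-1}$ is continuous, $\{x^j\}$ is relatively compact. Hence $x^j\to p$ and $p\in W$.

We have $s_j/\rho_j\to0$ and $\rho_{j+1}/s_j\to0$, so (P) applies for large $j$. Fix $l\in\{0,\dots,m\}$. Along a subsequence of the indices $j\equiv l\pmod{m+1}$, (P) yields one and the same $K\in\mathcal C_l$. Then $p\in K$ and
$$\frac{\theta_j}{s_j}(P_Kx^j-x^j)\to Vp.$$
Since $\langle P_Kx^j-x^j,y-P_Kx^j\rangle\ge0$ for $y\in K$, we get $p\in VI(K,V)$.

For $l=0$, this says that $p$ is one of the $p_i$. So $p\in Z$, and $f_l(p)>0$ for some $l\ge1$. For that $l$, (3.3) shows that $p$ solves a variational inequality at an interior point. Thus $Vp=0$, contrary to (3.1). □

The freedom in choosing the scales $\rho_j$ now gives the lower bound for the explicit method.

**Theorem 3.2** *Let $g$ be an affine contraction of $H$ whose linear part is not self-adjoint. Let the weights satisfy* (A3)*, and let $\{\varepsilon_n\}$ be any nonnegative sequence tending to $0$. Then there is a nonexpansive $S:H\to K(H)$ with $F(S)\neq\emptyset$ such that no sequence satisfying* (1.3) *and*
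$$\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|+\varepsilon_n\qquad(n\in\mathbb N)\tag{3.5}$$
*converges weakly, whatever its starting point. In particular, no sequence satisfying* (1.3) *and* (1.2) *converges weakly.*

*Proof* The argument has three steps.

**Step 1.** *There is a sequence $\delta_n\to0$, independent of $S$, such that every bounded sequence satisfying* (1.3) *and* (3.5) *has $\|z_n-x_n\|\le\delta_n$ for large $n$.*

For $M\in\mathbb N$, let $\mathcal R_M$ be the set of all sequences $(x_n,z_n)$ with $\|x_n\|,\|z_n\|\le M$ that satisfy (3.5) and the equation in (1.3). No mapping $S$ enters this definition.

Regard $x_n$, $z_n$ and $(\alpha_ng(x_n)+\gamma_nz_n)/(1-\beta_n)$ as elements $X_n$, $Z_n$ and $Y_n$ of the Banach space $\ell^\infty(\mathcal R_M;H)$. Then
$$\|Y_n-Z_n\|\to0,\qquad\|Z_{n+1}-Z_n\|\le\|X_{n+1}-X_n\|+\varepsilon_n.$$
By Lemma 2.4, $\delta_n^M:=\|Z_n-X_n\|\to0$. A diagonal argument gives a null sequence $\{\delta_n\}$ that eventually dominates each $\{\delta_n^M\}$. This sequence works, because $\{z_n\}$ is bounded whenever $\{x_n\}$ is.

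**Step 2.** *We choose $S$.*

Carry out Step 2 of the preceding proof with the cycle of Lemma 2.7. Put $\rho_1=1$. Given $\rho_j$, choose a finite interval of integers $I_j\subset[j,\infty)$ such that
$$\delta_n<c\rho_j/2\quad(n\in I_j),\qquad\sum_{n\in I_j}\alpha_n\ge1.$$
Then choose $\rho_{j+1}>0$ with $\rho_{j+1}\le c\rho_j/(4j)$ and $\rho_{j+1}\le\alpha_n/j$ for all $n\in I_j$. Let $S$ be given by Step 3 of the preceding proof.

**Step 3.** *There is no weak limit.*

Suppose $x_n\rightharpoonup p$. By Step 1 and Lemma 2.3, $p\in W$. Fix $l\in\{0,\dots,m\}$, and let $K_l$ be the intersection of the members of $\mathcal C_l$ that contain $p$. We claim that
$$p\in VI(K_l,V).\tag{3.6}$$

Let $y\in K_l$ and $d=y-p$. Take a large $j\equiv l\pmod{m+1}$ and any $n\in I_j$. By Step 1, (P) applies to $(x_n,z_n)$ and yields $K\in\mathcal C_l$ with $\|P_Kx_n-x_n\|\le\rho_j$.

Each $f_i(x_n)$ tends to $f_i(p)$. So, for large $j$, we have $p\in K$, and every defining inequality of $K$ that is active at $P_Kx_n$ is active at $p$. The vector $P_Kx_n-x_n$ is a nonnegative combination of the inward normals of these inequalities. Since $p+d\in K$, it follows that $\langle P_Kx_n-x_n,d\rangle\ge0$.

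By (P), $\langle z_n-x_n,d\rangle\ge-\alpha_n\|d\|/j$. Since $x_{n+1}-x_n=\gamma_n(z_n-x_n)-\alpha_nVx_n$, we obtain
$$\langle x_{n+1}-x_n,d\rangle\ge-\alpha_n\big(\langle Vx_n,d\rangle+\|d\|/j\big).$$
As $V$ is affine, $Vx_n\rightharpoonup Vp$. Suppose $\langle Vp,d\rangle<0$. Then $\langle x_n,d\rangle$ increases by at least $\frac12|\langle Vp,d\rangle|$ across each of infinitely many intervals $I_j$. This is impossible for a convergent sequence, and (3.6) follows.

Taking $l=0$ gives $p\in Z$. Suppose that $\max_if_i(p)=0$. By Lemma 2.7(ii), $K_0$ has the form $L_{i+1}$ or $L_i\cap L_{i+1}$. In both cases $VI(K_0,V)=\{p_{i+1}\}$. Thus $f_i(p)>0$, a contradiction.

Hence $f_l(p)>0$ for some $l\ge1$. By (3.3), $p\in\operatorname{int}K_l$. Now (3.6) gives $Vp=0$, contrary to (3.1). □

The next theorem shows that, in finite dimensions, the mapping in Theorem 3.2 must depend on $\{\varepsilon_n\}$.

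**Theorem 3.3** *Let Assumption 2.8 hold. Let $g:C\to C$ be a contraction and $S:C\to K(C)$ be nonexpansive, with $\Gamma=F(S)\cap\Omega\ne\emptyset$. Suppose that one of the following holds.*

(i) *$g$ extends to a contraction of $H_1$ for which $I-g$ is cyclically quasimonotone.*

(ii) *$\dim H_1<\infty$, and $\{r_n\}$ and $\{\lambda_n\}$ are constant.*

*Then, for every $x_1\in C$, the points $z_n$ in* (1.1) *can be chosen so that $\{x_n\}$ converges strongly to a point of $\Gamma$ and* (1.2) *holds for some $\varepsilon_n\to0$.*

*Proof* If $x_n\to p$, then $z_n\to p$, and (1.2) holds with $\varepsilon_n=\|z_{n+1}-z_n\|$. So only convergence needs proof. Step 1 treats (i), and Steps 2–4 treat (ii).

**Step 1.** *Convergence under* (i).

The argument is in the spirit of Maingé [14]. By Lemmas 2.3 and 2.9, $\Gamma$ is weakly sequentially closed. Take $p$ from Lemma 2.6, and choose $z_n\in Sy_n$ with $\|z_n-p\|\le\|y_n-p\|$. Then
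$$\|x_{n+1}-p\|\le(1-\mu\alpha_n)\|x_n-p\|+\alpha_n\|Vp\|,$$
so $\{x_n\}$ is bounded. By Lemma 2.9(i), $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-e_n$, where
$$e_n=\gamma_n\vartheta\|x_n-y_n\|^2+\gamma_n(1-\gamma_n)\|x_n-z_n\|^2+2\alpha_n\langle Vx_n,x_{n+1}-p\rangle.$$

Fix $\rho>0$. We claim that there is $\epsilon>0$ such that $e_n\ge\epsilon\alpha_n$ for all large $n$ with $\|x_{n+1}-p\|\ge\rho$. Otherwise $\limsup e_n/\alpha_n\le0$ along a subsequence of such indices. Along it, $x_n-y_n$, $x_n-z_n$ and $x_{n+1}-x_n$ tend to $0$, and $\limsup\langle Vx_n,x_n-p\rangle\le0$. Its weak cluster points lie in $\Gamma$ by Lemmas 2.3 and 2.9. This contradicts Lemma 2.6.

Since $\sum\alpha_n=\infty$, the claim shows that $\|x_n-p\|$ eventually falls below $\rho$ and stays there. Thus $x_n\to p$.

**Step 2.** *Assume* (ii)*, and put $T=T_n$ and $S'=S\circ T$. There are $p\in\Gamma$, points $b_i\to p$ in $C$, and positive numbers $s_i\to0$ with $b_i+s_iVb_i\in S'b_i$.*

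Fix $p_0\in\Gamma$ and $t\in(0,\frac12)$. Starting from $u_0=\zeta_0=p_0$, put $u_{j+1}=tg(u_j)+(1-t)\zeta_j$. Choose $\zeta_{j+1}\in S'u_{j+1}$ with
$$\|\zeta_{j+1}-\zeta_j\|\le d_j':=\|Tu_{j+1}-Tu_j\|.$$
Let $d_j=\|u_{j+1}-u_j\|$. Then $d_j'\le d_j$ and $d_{j+1}\le tkd_j+(1-t)d_j'$. Summation gives
$$\mu t\sum_jd_j+(1-t)\sum_j(d_j-d_j')\le d_0=t\|Vp_0\|.$$
So $\{u_j\}$ converges to a point $u(t)\in tg(u(t))+(1-t)S'u(t)$ within distance $\|Vp_0\|/\mu$ of $p_0$. By Lemma 2.9(i) and the Cauchy–Schwarz inequality,
$$\sqrt\vartheta\,\|u(t)-Tu(t)\|\le\sum_j\sqrt{d_j^2-(d_j')^2}=O(\sqrt t).$$
Choose $t_i\to0$ such that $b_i=u(t_i)$ converges, and put $s_i=t_i/(1-t_i)$. The limit $p$ satisfies $Tp=p$ and $p\in S'p$. Hence $p\in\Gamma$.

From now on, translate so that $p=0$. Put $v=V0$ and $M=4\|v\|+9$. For $x\in C$, $z\in S'x$ and $n\in\mathbb N$, write $x^+=x+\gamma_n(z-x)-\alpha_nVx\in C$ for the next iterate.

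**Step 3.** *For each $\eta\in(0,1)$, there are an index $N$ and a nonempty compact set $K\subseteq C\cap\overline B(0,2\eta)$ with the following property. For all $n\ge N$ and $x\in K$, some $z\in S'x$ gives $\operatorname{dist}(x^+,K)\le M\eta\alpha_n$.*

Suppose that $q\in C$ and $q+w\in S'q$. For any $x\in C$, we can choose $z\in S'x$ with $\|z-q-w\|\le\|x-q\|$. With $h=\gamma_nw-\alpha_nVx$, this choice gives
$$
\begin{aligned}
\|x^+-q\|&\le\|x-q\|+\|h\|,\\
\|x^+-q\|^2&\le\|x-q\|^2-\gamma_n(1-\gamma_n)\|z-x-w\|^2+2\langle h,x^+-q\rangle.
\end{aligned}\tag{3.7}
$$

Write $\hat x=x/\|x\|$, and let $G=\{x\in F(S')\setminus\{0\}:\langle v,x\rangle\ge0\}$. As $\rho\downarrow0$, the sets
$$\Sigma_\rho=\overline{\{\hat x:x\in G,\ \|x\|\le\rho\}}$$
decrease. They are compact because the dimension is finite. So there is $\rho\in(0,\eta]$ such that every point of $\Sigma_\rho$ is at distance less than $\eta$ from $\Sigma_{\rho/2}$.

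Hence there is a finite, possibly empty, set $G_0\subseteq G\cap\overline B(0,\rho/2)$ with this property: each $y\in G$ of norm $\rho$ satisfies $\|\hat y-\hat q\|<\eta$ for some $q\in G_0$.

For $q\in G_0$, let $B_q=\overline B(q,R_q)$, where
$$R_q^2=(\rho-\|q\|)^2+\rho\|q\|\eta^2.$$
Then $\rho/2\le R_q\le\rho$. For $\|y\|=\rho$, we have $\|y-q\|^2=(\rho-\|q\|)^2+\rho\|q\|\|\hat y-\hat q\|^2$. Consequently,
$$\{y\in G:\|y\|=\rho\}\subseteq\bigcup_{q\in G_0}\operatorname{int}B_q.\tag{3.8}$$
Let $y\in B_q$ with $\|y\|\ge\rho$. Its projection $\rho\hat y$ onto $\overline B(0,\rho)$ also lies in $B_q$, so $\|\hat y-\hat q\|\le\eta$. Writing $y-q=(\|y\|-\|q\|)\hat q+\|y\|(\hat y-\hat q)$, we obtain
$$\langle v,y-q\rangle\ge-2\rho\eta\|v\|\qquad(y\in B_q,\ \|y\|\ge\rho).\tag{3.9}$$

We show that one of the sets
$$K_i=C\cap\Big(\overline B(b_i,\rho)\cup\bigcup_{q\in G_0}B_q\Big)$$
works. They lie in $\overline B(0,2\rho)$ for large $i$. If none works, then for each large $i$ there are $n_i$ with $\alpha_{n_i}\le s_i/i$ and a point $x_i\in K_i$ such that, at index $n_i$,
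$$\operatorname{dist}(x_i^+,K_i)>M\eta\alpha_{n_i}\quad\text{for every choice of }z_i\in S'x_i.$$
After passing to a subsequence, one of two cases occurs.

*Case 1: $x_i\in\overline B(b_i,\rho)$ for all $i$.* Use (3.7) with $q=b_i$ and $w=s_iVb_i$. Since $\|x_i^+-b_i\|>\rho$, we get $\|x_i^+-b_i\|\to\rho$ and
$$\gamma_{n_i}(1-\gamma_{n_i})\|z_i-x_i-s_iVb_i\|^2\le2\langle\gamma_{n_i}s_iVb_i-\alpha_{n_i}Vx_i,\ x_i^+-b_i\rangle.$$
Thus $z_i-x_i\to0$. Along a subsequence, $x_i$ and $x_i^+$ tend to a point $y\in F(S')$ of norm $\rho$. Dividing the inequality by $\gamma_{n_i}s_i$ gives $\langle v,y\rangle\ge0$. By (3.8), $x_i^+\in K_i$ for large $i$, a contradiction.

*Case 2: $x_i\in B_q$ for a fixed $q\in G_0$.* Use (3.7) with this $q$ and $w=0$. Along a subsequence, $x_i^+$ tends to a point $y\in B_q$ with $\|y\|\ge\rho$. Since $[q,x_i^+]\subseteq C$,
$$\rho\operatorname{dist}(x_i^+,K_i)\le\|x_i^+-q\|^2-R_q^2\le-2\alpha_{n_i}\langle Vx_i,x_i^+-q\rangle.$$
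Now (3.9) and $\|Vx_i-v\|\le4\rho$ give $M\eta\le4\eta\|v\|+8\rho$. This contradicts the definition of $M$.

**Step 4.** *We construct the sequence.*

Let $K$ and $N$ be as in Step 3, and let $x\in C$ and $n\ge N$. Take a point $y\in K$ nearest to $x$, and the point $\zeta\in S'y$ supplied by Step 3. Choose $z\in S'x$ with $\|z-\zeta\|\le\|x-y\|$. This device resembles the extremal aiming of [11]. It gives
$$\operatorname{dist}(x^+,K)\le(1-\mu\alpha_n)\operatorname{dist}(x,K)+M\eta\alpha_n.\tag{3.10}$$
Under repeated use of this rule, $\limsup_n\operatorname{dist}(x_n,K)\le M\eta/\mu$.

Let $K^m$ and $N_m$ correspond to $\eta=1/m$, for $m\ge2$. Choose $z_n$ arbitrarily for $n<N_2$, and then use the rule for $K^2$. Switch from $K^m$ to $K^{m+1}$ at the first later index $n\ge N_{m+1}$ with $\operatorname{dist}(x_n,K^m)\le2M/(\mu m)$. By (3.10), throughout the following stage,
$$\operatorname{dist}(x_n,K^{m+1})\le\frac{2M}{\mu m}+\frac4m.$$
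Therefore $x_n\to0$. □

An affine contraction with a self-adjoint linear part is a gradient. So Theorem 3.1 and Lemma 2.7 give the following.

**Corollary 3.4** *An affine contraction of $H$ satisfies condition* (b) *of Theorem 3.1 if and only if its linear part is self-adjoint.*

For exact selections and power weights, the explicit method fails for every contraction with a cycle.

**Corollary 3.5** *Let $g$ be a contraction of $H$ such that $I-g$ is not cyclically quasimonotone. Let $\beta_n=\beta$, $\alpha_n=(1-\beta)(n+1)^{-\theta}$ and $\gamma_n=1-\alpha_n-\beta$, where $\beta,\theta\in(0,1)$. Then there is a nonexpansive $S:H\to K(H)$ with $F(S)\ne\emptyset$ such that no sequence satisfying* (1.3) *and* (3.5) *with $\varepsilon_n=0$ converges weakly.*

*Proof* Take an $S$ violating condition (c) of Theorem 3.1, and suppose $x_n\rightharpoonup p$. The numbers $d_n=\|x_{n+1}-x_n\|$ satisfy $d_{n+1}\le(1-\mu\alpha_{n+1})d_n+O(\alpha_n/n)$. So, for large $n$,
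$$\frac{d_{n+1}}{\alpha_{n+1}}\le\Big(1-\frac{\mu\alpha_n}2\Big)\frac{d_n}{\alpha_n}+o(\alpha_n).$$
Since $\sum\alpha_n=\infty$, this gives $d_n=o(\alpha_n)$. For $(n+2)^{-\theta}<t\le(n+1)^{-\theta}$, we therefore have
$$\|tg(x_n)+(1-t)z_n-x_n\|\le\frac{d_n}{1-\beta}+O(t/n)=o(t).$$
Lemma 2.2 yields solutions of (1.4) with $\|x_t-x_n\|\to0$. They form a weakly convergent branch, a contradiction. □

We close with the simplest instance.

**Example 3.6** Identify $\mathbb R^2$ with $\mathbb C$, and let $g(x)=-\mathrm ikx$, where $k\in(0,1)$ is arbitrary. For $p_j=e^{2\pi\mathrm ij/m}$,
$$\langle Vp_j,p_{j+1}-p_j\rangle=\cos\frac{2\pi}m-1+k\sin\frac{2\pi}m.$$
This is positive whenever $m\ge3$ and $\tan(\pi/m)<k$.

For $k=\frac12$, we may take $m=7$. The mapping $S$ constructed in Theorem 3.1 then has as its fixed point set the complement of an open regular heptagon. For this one mapping:

- (1.4) has a convergent branch for every constant anchor and for the contraction $x\mapsto x/2$;
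- (1.4) has no convergent branch for $g(x)=-\mathrm ix/2$;
- for this same $g$ and all weights satisfying (A3), the explicit method (1.3) still has a convergent sequence from every starting point.

## 4 Conclusion

Without the endpoint condition, the choice of contraction matters. For the implicit viscosity method on a Hilbert space, a convergent branch exists for every compact-valued nonexpansive mapping with a fixed point exactly when $I-g$ is cyclically quasimonotone. For the explicit method in finite dimensions with constant step sizes, convergence can be achieved with errors $\varepsilon_n\to0$ whenever $\Gamma\ne\emptyset$. For affine contractions with a non-self-adjoint linear part, however, no rate for these errors can be fixed in advance.

We have not settled whether the counterexamples can have convex values or a bounded domain, or whether Theorem 3.3(ii) extends to infinite dimensions. We also do not know whether prescribed errors suffice when $I-g$ is cyclically quasimonotone.
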